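# Arithmetic Sampling Without Replacement: Exact Duplicate-Free Decoding with No Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

Decoders that guarantee $N$ different outputs from a language model, such as stochastic beam search, make their workers synchronize. Decoders that never synchronize, such as arithmetic sampling, can return duplicates. We show that $N$ workers who share only a random seed can each output one sequence, so that together the outputs are an exact sample without replacement. If mass $\delta$ lies outside the $N$ most likely sequences, each worker decodes at most $1/\delta$ sequences in expectation, whatever the number of workers or the sequence length. This is optimal, including the leading constant. We also determine how much synchronization helps the slowest worker. With any fixed number $r\ge0$ of synchronizations and sufficiently many workers, the optimal latency is $\delta^{-2/(4r+1)}$ decodes, up to factors polylogarithmic in $N$. The lower bounds hold for every decoder that guarantees distinct outputs of positive probability.

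## 1 Introduction

Reranking, voting and reinforcement learning all draw many sequences from a language model for one input. A repeated sequence adds no new candidate, so it is natural to sample without replacement. Stochastic beam search does this exactly, but compares all its hypotheses after every token (Kool et al., 2019).

Vilnis et al. (2023) suggested that guaranteeing distinct samples is in tension with parallelism, and proposed arithmetic sampling as a compromise. Each sequence owns a subinterval of $[0,1)$, and the workers independently decode evenly spaced points. Duplicates become rarer, but a sequence with a long interval is still returned several times. This leaves open whether the tension is real and, if so, how large it is.

We answer both questions. Our starting point is that an arithmetic codebook can be read backwards. A worker that decodes a sequence learns its whole interval. It can therefore tell, without calling the model, which codes of the *other* workers lead to the same sequence. This lets it reconstruct the small part of a global rejection sampler that determines its own output.

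The resulting sampler has exactly the output law of stochastic beam search and sends no messages. If the $N$ most likely sequences hold at most half of the mass, a worker decodes at most two sequences on average. If they hold at most a tenth, it decodes at most $10/9$.

The table compares methods on models with mass $\delta$ outside the top $N$. Latency is the expected time until all workers finish, measured in full decodes, and $\tilde O$ hides powers of $\log N$.

| Method | Synchronizations | Without replacement | Latency |
|---|---|---|---|
| Arithmetic sampling | $0$ | no | $1$ |
| Stochastic beam search | one per token | yes | $1$ |
| Every worker repeats the whole search | $0$ | yes | $N$ |
| Oversample, gather, remove duplicates | $1$ | yes | $\tilde O(\delta^{-1})$ |
| **This work** | $0$ | yes | $\tilde O(\delta^{-2})$, with mean cost at most $1/\delta$ |
| **This work** | $1$ | yes | $\tilde O(\delta^{-2/5})$ |
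| **This work** | fixed $r$ | yes | $\tilde O(\delta^{-2/(4r+1)})$ |

We prove that neither the mean cost nor any exponent in the last three rows can be improved. We also show that without an assumption on $\delta$, constant latency can require a synchronization every $O(\log N)$ tokens on average. The suspected trade-off thus exists, and the concentration of the model determines its size.

## 2 Related Work

Our results connect parallel diverse decoding, sampling without replacement, and local computation algorithms.

The codebook we use is that of Vilnis et al. (2023). M. Y. Li et al. (2026) combine it with quasi-Monte Carlo points for test-time scaling and reinforcement learning. These methods give each worker the model's own marginal distribution. Any such method must sometimes repeat a sequence whose probability exceeds $1/N$.

Duplicate-free decoders include stochastic beam search, which builds on the Gumbel processes of Maddison et al. (2014), and its conditional Poisson variant (Meister et al., 2021). Shi et al. (2020) sample incrementally by deleting the mass of earlier samples, and X. Li et al. (2026) enumerate distinct leaves deterministically. All of these maintain a common beam or search tree. Hübschle-Schneider and Sanders (2019) parallelize weighted sampling when the weights are listed explicitly, which is not possible for sequence models. We know of no earlier exact sampler without replacement for sequence models that avoids communication at a cost per worker independent of $N$.

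Local computation algorithms recover one part of a global solution from shared randomness (Rubinfeld et al., 2011). Mansour et al. (2012) obtain them from online algorithms using branching processes. Our recursion is the local simulation of random greedy matching proposed by Nguyen and Onak (2008). Its average cost on general graphs was bounded in terms of degrees by Yoshida et al. (2009) and Behnezhad (2021). Dalirrooyfard et al. (2026) gave a supermartingale analysis for independent sets. What is new here is the reduction through the codebook, a potential that gives the sharp constant for arbitrary probabilities, and the matching bounds on latency.

## 3 Background

### 3.1 Arithmetic coding

A model is a distribution $p$ on sequences of length $L$, with shorter sequences padded. A *call* at a prefix returns the distribution of the next token.

Ordering the sequences lexicographically partitions $[0,1)$ into intervals $I_x$ of length $p(x)$. Given a code $c$, we can descend through the nested intervals of prefixes to find the sequence $x$ with $c\in I_x$, together with both endpoints of $I_x$. This takes $L$ calls (Vilnis et al., 2023), and we call it one *decode*. We assume exact arithmetic, and that all workers get the same answer to the same call.

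### 3.2 Sampling without replacement

A sample without replacement $X_1,\dots,X_N$ is defined by
$$
P(X_{k+1}=x\mid X_1,\dots,X_k)=\frac{p(x)}{R_k},\qquad R_k=1-\sum_{j\le k}p(X_j),
$$
for $x\notin\{X_1,\dots,X_k\}$. We call this conditional law the *residual model*. Deleting the intervals of $X_1,\dots,X_k$, closing the gaps and rescaling gives a codebook for it. Once the deleted intervals are known, a residual decode also takes $L$ calls.

**Definition 1 (Tail mass).** The tail mass of $p$ is one minus the sum of its $N$ largest probabilities. Given $\delta>0$, a model is *admissible* if its tail mass is at least $\delta$.

For an admissible model, $R_k\ge\delta$ for all $k\le N$.

### 3.3 Parallel samplers

**Definition 2 (Sampler with $r$ synchronizations).** There are $N$ numbered workers with a shared random seed. They run for $r+1$ phases, and exchange everything they know between phases. Within a phase they do not communicate. A worker may call the model at the empty prefix, or at a one-token extension of a prefix whose answer it knows. After the last phase each worker outputs one sequence.

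The *mean cost* is the expected total number of calls, divided by $NL$. The *latency* is
$$
\frac1L\,\mathbb E\sum_{\text{phases}}\ \max_{i}\ (\text{calls by worker } i \text{ in that phase}).
$$
Both equal $1$ for ordinary sampling.

A sampler is *exact* if its set of outputs has the law of $\{X_1,\dots,X_N\}$. It is *duplicate-free* if, on every admissible model, it almost surely outputs $N$ distinct sequences of positive probability. Exact samplers are duplicate-free.

## 4 Method

We first describe a centralized process that samples without replacement. We then let each worker simulate only what it needs of that process.

### 4.1 Constructing the sampler

The seed determines a Poisson process of unit intensity on $(0,\infty)\times\{1,\dots,N\}\times[0,1)$. A point $(t,i,c)$ is a *probe* by worker $i$ of code $c$ at time $t$. Times are only labels, and nobody waits for a clock.

The centralized process reads the probes in time order. If a probe's worker and its sequence are both unpaired, the probe is *accepted* and the two are paired. All other probes are ignored.

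**Algorithm 1: Sampling without replacement from a shared seed**

```
Holding(i, t):           // the pair worker i forms before time t, if any
    for each probe (s, i, c) of worker i with s < t, in time order:
        find x and I_x with c in I_x
        if not Taken(I_x, s): return (x, s)
    return none

Taken(I, t):             // is the sequence of I paired before time t?
    for each probe (s, j, c) with s < t and c in I, in time order:
        if Holding(j, s) = none: return true
    return false

Worker i outputs Holding(i, ∞).
```

Each worker runs the whole recursion by itself. It stores the intervals it finds, and decodes a code only if the code lies in none of them. Let $C_i$ be the number of decodes made by worker $i$.

**Example.** Let $A,B,C$ have intervals $[0,0.6)$, $[0.6,0.9)$, $[0.9,1)$. Suppose the first four probes are codes $0.15$ and $0.7$ of worker 1, followed by codes $0.4$ and $0.8$ of worker 2. Worker 2 decodes $A$ and sees that worker 1's first probe lies in its interval, so it moves on. It then decodes $B$ and sees that worker 1 probed $B$ too. Replaying worker 1 shows that it held $A$ by then, so worker 2 outputs $B$.

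**Remark.** Listing the probes in an interval needs no model calls. A worker only needs the probes up to its own pairing time, and their expected number is at most $N/\delta$.

### 4.2 Exactness and bias

Let $t_1<\dots<t_N$ be the times of the accepted probes, with workers $i_k$ and sequences $X_k$. Put $t_0=0$ and $p_k=p(X_k)$. We call the list of accepted probes the *record*, and write $\mathcal F_k$ for the information in its first $k$ entries.

**Proposition 1.** *On an admissible model, Algorithm 1 halts almost surely and worker $i_k$ outputs $(X_k,t_k)$. The sequences $X_1,\dots,X_N$ are a sample without replacement.*

*Proof.* After $k$ acceptances there are $N-k$ unpaired workers, so each unpaired $x$ is accepted at rate $(N-k)p(x)$. Hence, given $\mathcal F_k$,
$$
t_{k+1}-t_k\sim\operatorname{Exp}\big((N-k)R_k\big),\qquad P(X_{k+1}=x)=p(x)/R_k,\tag{1}
$$
and these two variables are independent. This gives the law, and shows that $t_N<\infty$.

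A sequence is paired before $t$ exactly when it is probed before $t$ by a worker unpaired at the time of that probe. A worker is paired at its first probe of a sequence unpaired at the time of that probe. These are the conditions that the two routines check. Finitely many probes precede any finite time, so induction over probe times proves termination and correctness. ∎

Because the timestamps give the order of the draws, the estimator of Raj (1956) applies to any reward $s$:
$$
\hat\mu=\frac1N\sum_{k=1}^N\Big[\sum_{j<k}p_j\,s(X_j)+R_{k-1}\,s(X_k)\Big].
$$
Given the earlier draws, the $k$th bracket has mean $\mathbb E_p s$ and variance at most $R_{k-1}\operatorname{Var}_p s$. So $\hat\mu$ is unbiased, and for every reward its variance is at most that of averaging $N$ independent samples.

### 4.3 Cost of the sampler

**Theorem 1 (No communication).** *Algorithm 1 is exact and uses no synchronization. On every admissible model,*
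$$
\mathbb E[R_N\,C_i]\le1,\qquad\text{and therefore}\qquad \mathbb E\,C_i\le 1/\delta,
$$
*for each worker $i$. For $N\ge2$, its latency is $O(\delta^{-2}\log^4N)$, with an absolute implied constant.*

The algorithm does not need to know $\delta$. We prove the mean bound here and the latency bound in Appendix A.

Define a directed multigraph on $\{1,\dots,N\}$. For $j<k$, draw an edge $k\to j$ for each probe during $(t_j,t_k)$ in which $i_k$ probes $X_j$ or $i_j$ probes $X_k$. Let $\Gamma_k$ be the set of vertices reachable from $k$, including $k$.

**Proposition 2 (Dependency graph).** *We have $C_{i_k}\le|\Gamma_k|\le N$. Given the record, the numbers of edges $k\to j$ are independent Poisson variables with means*
$$
\lambda_{kj}=(p_j+p_k)(t_k-t_j).
$$

*Proof.* Say that `Holding`$(i_k,\cdot)$ and `Taken`$(I_{X_k},\cdot)$ have index $k$. Neither reads beyond the accepted probe at time $t_k$, and that probe leads only to an invocation of index $k$.

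An earlier probe by $i_k$ was not accepted, so it hits some $X_j$ that was already paired. An earlier probe of $X_k$ was not accepted, so it comes from some $i_j$ that was already paired. In both cases there is an edge $k\to j$, and the resulting invocation has index $j$. Thus worker $i_k$ decodes only sequences $X_j$ with $j\in\Gamma_k$, each at most once.

For a possible record $\sigma$, let $A_\sigma$ be the set of $(t,i,c)$ such that $t$ precedes the pairing times of both $i$ and the sequence of $c$. A sequence that is never paired has pairing time $\infty$. The record equals $\sigma$ exactly when its $N$ probes are present and $A_\sigma$ contains no probe.

By the multivariate Mecke formula, conditioning a Poisson process on the presence of given points leaves the other points Poisson with the same intensity (Last and Penrose, 2017, Chapter 4). Disjoint regions are independent. So, given the record, the unaccepted probes form a unit-intensity Poisson process outside $A_\sigma$. The regions that define the edges are disjoint, lie outside $A_\sigma$, and have measures $\lambda_{kj}$. ∎

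For $\varepsilon\in[0,1]$, define functions of the record by
$$
h_k=1+(1+\varepsilon)\sum_{j<k}\lambda_{kj}h_j.\tag{2}
$$
When $\varepsilon=0$, $h_k$ is the conditional expected number of directed paths starting at $k$, so it bounds the conditional mean of $|\Gamma_k|$. Positive $\varepsilon$ will be used for the latency.

Write $\sum'_x$ for a sum over $x\notin\{X_1,\dots,X_k\}$, and set
$$
n_k=N-k,\qquad H_k=\sum_{j\le k}h_j,\qquad G_k=\sum_{j\le k}p_jh_j,\qquad Q_k={\sum_x}' p(x)^2,
$$
$$
W_k(t)={\sum_x}'p(x)\Big[1+(1+\varepsilon)\sum_{j\le k}\big(p_j+p(x)\big)(t-t_j)h_j\Big].
$$
The bracket is the value that $h_{k+1}$ takes if $x$ is accepted next, at time $t$. Our potential is
$$
\Phi_k=R_kH_k+n_k\big(G_k+W_k(t_k)\big).
$$
It starts at $\Phi_0=N$ and ends at $\Phi_N=R_NH_N$.

**Proposition 3 (Potential).** *For $0\le k<N$,*
$$
\mathbb E[\Phi_{k+1}\mid\mathcal F_k]\le\Big(1+\frac{\varepsilon}{n_k}+\frac{\varepsilon Q_k}{R_k^2}\Big)\Phi_k .
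$$

*Proof.* Drop the subscript $k$. Put $\tau=t_{k+1}-t_k$ and $W'=W_k(t_{k+1})$. The definitions give
$$
\begin{aligned}
W'&=W_k(t_k)+(1+\varepsilon)\,\tau\,(RG+QH),\\
G_{k+1}+W_{k+1}(t_{k+1})&=G+W',\\
R_{k+1}H_{k+1}&\le RH-p_{k+1}H+Rh_{k+1}.
\end{aligned}
$$
By (1), given $\mathcal F_k$ and $\tau$, the mean of $p_{k+1}$ is $Q/R$ and the mean of $Rh_{k+1}$ is $W'$. Therefore
$$
\mathbb E[\Phi_{k+1}\mid\mathcal F_k,\tau]\le RH-\frac{QH}{R}+(n-1)G+nW'.
$$
Since $\mathbb E[\tau\mid\mathcal F_k]=1/(nR)$, the conditional mean of $nW'$ is $nW_k(t_k)+(1+\varepsilon)(G+QH/R)$. Hence
$$
\mathbb E[\Phi_{k+1}\mid\mathcal F_k]\le\Phi_k+\varepsilon\,(G+QH/R).
$$
The claim follows from $G\le\Phi_k/n$ and $H\le\Phi_k/R$. ∎

*Proof of the mean bound in Theorem 1.* Take $\varepsilon=0$. Since $R_N$ is determined by the record, Propositions 2 and 3 give
$$
\mathbb E\Big[R_N\sum_iC_i\Big]\le\mathbb E[R_NH_N]=\mathbb E\,\Phi_N\le N.
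$$
The workers are exchangeable, so each contributes at most $1$. ∎

**Remark.** If a few sequences hold most of the mass, every worker can first draw the same $k$ samples sequentially. The first $k$ workers output these, and the others run Algorithm 1 on the residual model. The mean cost is then at most $k+\mathbb E[R_k]/\delta$.

### 4.4 Sampling with synchronizations

Let
$$
\Delta_r=\delta^{-2/(4r+1)}.
$$

**Theorem 2 (Upper bound).** *For every $r\ge0$, $N\ge3$ and $\delta\in(0,1)$, there is an exact sampler with $r$ synchronizations whose latency on admissible models is*
$$
O\big((r\log^2N+\log^4N)\,\Delta_r\big).
$$

The idea is to give nearby codes to the same worker, so that one decode settles many of them. With about $q$ decodes each, the workers can process $Nq^2$ codes. One phase then either completes the sample or shrinks the residual mass by a factor of about $q^2$. After $r$ phases, Theorem 1 finishes with latency about $(\delta q^{2r})^{-2}$. The two costs balance at $q=\Delta_r$. The proof is in Appendix B.

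### 4.5 Lower bounds

The next two theorems hold already for a binary vocabulary. The samplers may know $\delta$, need not use a codebook, and may have any output law.

**Theorem 3 (The mean cost is optimal).** *Fix $\delta,\eta\in(0,1)$. If $N$ and $L/\log N$ are large enough, every duplicate-free sampler without synchronization has mean cost at least $(1-\eta)/\delta$ on some admissible model.*

**Theorem 4 (The exponents are optimal).** *There are absolute constants $c,C>0$ for which the following hold.*

*(a) Suppose $\Delta_r\ge C(r+1)^2$, $N\ge\Delta_r^3$ and $L\ge4(r+1)^2\log_2N$. Every duplicate-free sampler with $r$ synchronizations has latency at least $c\,\Delta_r/(r+1)^4$ on some admissible model.*

*(b) Suppose $N\ge CL^6$ and $r+1\le L/(3\log_2N)$. Every sampler with $r$ synchronizations that is duplicate-free on all models of positive tail mass has latency at least $cN^{1/3}/L^3$ on one of them.*

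For fixed $r$, part (a) matches Theorem 2 up to $O(\log^4N)$. Taking $N=L^{10}$ in part (b) shows that constant latency can require $\Omega(L/\log L)$ synchronizations, whereas stochastic beam search uses $L$.

The gap between mean cost $1/\delta$ and latency $\delta^{-2}$ has a statistical cause. With far fewer than $\delta^{-2}$ decodes, a worker cannot distinguish a model with $(1+\delta)N$ sequences from one with $(1-\delta)N$. On the second model some workers must keep searching, so some must keep searching on the first as well. The proofs are in Appendices C and D.

## 5 Conclusion and Future Work

Arithmetic codebooks make exact sampling without replacement possible with no communication. The optimal mean cost is the reciprocal of the tail mass, and $r$ synchronizations give the optimal latency exponent $2/(4r+1)$.

Our results count model calls, and we have not measured running times on hardware. The logarithmic factors in the latency remain open, as does the optimal latency when $N<\Delta_r^3$. Our proof of Theorem 4 also uses the guarantee that duplicates never occur. We do not know whether allowing a small probability of duplicates changes the exponents.

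# Appendix

## A Latency without communication

We complete the proof of Theorem 1. Since $C_i\le N$, we may assume $N\ge3$ and $\delta\ge1/N$. Put $g=\ln N$, take $\varepsilon=1/g$ in (2), and let $h^*=\max_kh_k$.

**Reduction to $h^*$.** Condition on the record. Consider a branching process in which an individual of type $k$ has independent $\operatorname{Poisson}(\lambda_{kj})$ numbers of children of each type $j<k$. Let $T_k$ be its total size when started from type $k$.

Then $|\Gamma_k|$ is stochastically dominated by $T_k$. To see this, explore the dependency graph from $k$, revealing the outgoing edges of a vertex at its first visit and attaching an independent branching process at each repeated visit.

Let $\theta=\varepsilon/h^*$ and $m_k=\mathbb E e^{\theta T_k}$. The Poisson generating function gives
$$
m_k=\exp\Big(\theta+\sum_{j<k}\lambda_{kj}(m_j-1)\Big).
$$
For $0\le u\le\varepsilon\le1$ we have $e^u-1\le(1+\varepsilon)u$. So (2) and induction give $m_k\le e^{\theta h_k}\le e$. By Jensen's inequality,
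$$
\mathbb E\big[\max_iC_i\mid\text{record}\big]\le\theta^{-1}\ln\sum_km_k\le g(1+g)\,h^*.\tag{3}
$$

**Typical records.** Let $J_k=\sum_{j<k}(1/n_j+Q_j/R_j^2)$ and $m=\lfloor N/2\rfloor$. Call $x$ *heavy* if $p(x)\ge6g/N$. Let $\mathcal G$ be the event that

1. $J_N\le6g$;
2. $t_N\le2g/\delta$;
3. every heavy $x$ is among $X_1,\dots,X_m$ and is paired by time $4g/(Np(x))$.

We show that $\mathcal G$ fails with probability at most $4/N$.

For condition 1, the variable $u_j=p_{j+1}/R_j$ lies in $[0,1]$ and has conditional mean $v_j=Q_j/R_j^2$. Since $e^{-u}\le1-u/2$ on $[0,1]$, iterated conditioning gives
$$
\mathbb E\exp\Big(\sum_{j<N}(v_j/2-u_j)\Big)\le1 .
$$
Also $\sum u_j\le\sum\ln(R_j/R_{j+1})\le g$. Markov's inequality now gives $P(\sum v_j>4g)\le1/N$. The remaining part of $J_N$ is $\sum1/n_j\le2g$.

For condition 2, each unpaired worker is paired at rate at least $\delta$. The failure probability is at most $Ne^{-2g}=1/N$.

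For condition 3, a heavy $x$ is missed by the first $m\ge N/3$ draws with probability at most $(1-p(x))^m\le N^{-2}$. Before time $t_m$, an unpaired $x$ is paired at rate at least $Np(x)/2$. So, for $s=4g/(Np(x))$, the probability that $t_m>s$ and $x$ is unpaired at time $s$ is at most $N^{-2}$. There are at most $N$ heavy sequences, which gives failure probability at most $2/N$.

**Bounding $h^*$.** By Proposition 3, $\Phi_ke^{-\varepsilon J_k}$ is a supermartingale. Hence
$$
\mathbb E[\Phi_k\mathbf 1_{\mathcal G}]\le e^6N\quad\text{for every }k.\tag{4}
$$
On $\mathcal G$ we have $p_kt_k\le12g^2/(N\delta)$ for all $k$, and $p_k\le6g/N$ for $k>m$. Thus $G_N\le G_m+6gH_N/N$, and (2) gives
$$
h_k\le1+2p_kt_kH_N+2t_NG_N\le1+\frac{48g^2}{N\delta}H_N+\frac{4g}{\delta}G_m .
$$
Since $H_N\le\Phi_N/\delta$ and $G_m\le2\Phi_m/N$, inequality (4) yields $\mathbb E[h^*\mathbf 1_{\mathcal G}]=O(g^2/\delta^2)$. Using (3) on $\mathcal G$ and $C_i\le N$ elsewhere, we obtain $\mathbb E\max_iC_i=O(g^4/\delta^2)$. ∎

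## B Latency with synchronizations

We prove Theorem 2. Write $\Delta=\Delta_r$ and $q=\lceil3\Delta\rceil$. If $q>N$, Algorithm 1 already has latency at most $N=O(\Delta)$, so assume $q\le N$. Set
$$
M=Nq^2,\qquad b=6q+5\log_2N,\qquad K=\lceil b\,(6+4\log_2N)\rceil=O(\Delta\log^2N).
$$

**The sampler.** The workers maintain a common list $D$ of sequences and their intervals, initially empty. Each of the first $r$ phases does nothing if $|D|=N$. Otherwise it proceeds as follows, with fresh shared randomness.

1. Cut the residual code space into $Nq$ equal cells. Assign each cell to an independent uniformly random worker.
2. Draw independent uniform codes $c_1,\dots,c_M$.
3. Each worker goes through the codes in its cells in order of index. It decodes a code unless the code lies in an interval it has found in this phase. It stops after $K$ decodes.
4. Synchronize. Read $c_1,c_2,\dots$ in order and append each new sequence to $D$. Stop after the first index $\mu$ at which $|D|=N$, or some worker made its $K$th decode, or $\mu=M$.

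All of $c_1,\dots,c_\mu$ were resolved in step 3, so step 4 needs no calls. In the last phase, the first $|D|$ workers output $D$. The others run Algorithm 1 on the residual model.

**Exactness.** Given the assignment of cells, $\mu$ is a stopping time for the codes. So each code read in step 4 is uniform given everything read before it. Steps 1–4 are therefore rejection sampling, and each sequence appended has the current residual law. By Proposition 1, the last phase completes the sample with the correct law.

**The budget is rarely reached.** We use the Chernoff bound $P(Y\ge y)\le2^{-y}$, valid when $Y$ is a sum of independent $[0,1]$-valued variables and $y\ge6\,\mathbb EY$.

A cell receives $q$ codes on average, and there are at most $N^2$ cells. With probability at least $1-N^{-3}$, no cell receives more than $b$. Condition on codes with this property.

Let $\mu'$ be the index at which step 4 would stop if there were no budget. It does not depend on the assignment. Let $d_a\le b$ be the number of distinct sequences among those of $c_1,\dots,c_{\mu'}$ that lie in cell $a$. At most $N$ disjoint intervals are involved, and each cell boundary cuts at most one of them. Hence $\sum_ad_a\le N+Nq$.

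Up to index $\mu'$, a worker needs at most $\sum d_a$ decodes, summed over its own cells. This is a sum of independent terms in $[0,b]$ with mean at most $q+1\le b$. It reaches $K$ with probability at most $N^{-4}$. Altogether, $\mu=\mu'$ except with probability $2N^{-3}$.

**The residual mass shrinks.** As long as more than a fraction $8/q^2$ of the phase's code space is unseen, the next code is new with probability more than $8/q^2$. So the probability that all $M$ codes yield fewer than $N$ new sequences and leave more than this fraction unseen is at most
$$
P\big(\operatorname{Bin}(Nq^2,8/q^2)<N\big)\le e^{-3N}\le N^{-3}.
$$

It follows that, except with probability $3r/N^3$, after $r$ phases either $|D|=N$ or the residual mass is at most $(8/q^2)^r\le\Delta^{-2r}$. In the second case, the residual model has mass at least $\delta\Delta^{2r}=\Delta^{-1/2}$ outside its $N-|D|$ most likely sequences. By Theorem 1, the last phase then has latency $O(\Delta\log^4N)$. On the exceptional event it takes at most $N$ decodes. The first $r$ phases add at most $rK$. ∎

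## C Lower bound on the mean cost

**Building blocks.** Both lower bounds use binary models made of *items*. An item begins with a *corridor*, which is a chain of prefixes, each extending the previous one by a forced token $0$. The item's *type* affects only the answers at the last prefix of its corridor and beyond.

A uniform choice among $a$ alternatives is written with $\lceil\log_2a\rceil$ tokens and suitable conditional probabilities. Wherever nothing else is specified, including at prefixes of probability zero, the next token is $0$.

Each family of models below is finite. After discarding a null set of seeds, a duplicate-free sampler is therefore correct for every seed on every admissible member.

*Proof of Theorem 3.* The model chooses uniformly among $n=\lfloor\sqrt N\rfloor$ items, each with a corridor of $\ell=L-O(\log N)$ prefixes. A *closed* item contains one sequence. An *open* item ends in a uniform choice among $N^2$ sequences. If a fraction $\phi$ of the items is open, the tail mass is at least $\phi-1/N$.

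A worker *tests* an item when it first calls the last prefix of the corridor. Each test costs $\ell$ calls.

Fix $\pi\in(\delta,1)$, an integer $K$, and the seed. Call a worker *lazy* if it halts after fewer than $K$ tests when every test answers "closed".

Take any one or two lazy workers. Close the items they test and the items containing their outputs, and open all the others. For large $N$ this model is admissible, and these workers behave as before. So each outputs the single sequence of a closed item, and their outputs differ. Hence at most $n$ workers are lazy.

Now open each item independently with probability $\pi$. For $k\le K$, a worker that is not lazy makes a $k$th test with probability at least $(1-\pi)^{k-1}$. The tail mass exceeds $\delta$ with probability $1-o(1)$ as $N\to\infty$. Counting only the first $K$ tests and averaging over seeds, we find an admissible model with mean cost at least
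$$
\Big(1-\frac nN\Big)\frac\ell L\Big(\frac{1-(1-\pi)^K}{\pi}-K\cdot o(1)\Big).
$$
Choose $\pi$ close to $\delta$, then $K$ large, and then $N$ and $L/\log N$ large. ∎

## D Lower bound on the latency

### D.1 The hard models

Let $q\ge1$ be an integer and $C_0$ a sufficiently large absolute constant. Assume
$$
N\ge C_0(r+1)^6q^3,\qquad \delta\le\big(10^4(r+1)q\big)^{-(2r+1/2)}.\tag{5}
$$
Set
$$
B=100(r+1)^2q^2,\qquad \gamma=\frac1{48\sqrt q},\qquad \rho=r\Big(1-\frac1B\Big)+\frac32,\qquad n=\Big\lceil\frac N{\rho-3\gamma}\Big\rceil .
$$
Then $B\le n\le N\le(r+2)n$.

The model has $r+1$ levels of items, and begins with a uniform choice among $n$ items of level 1. The types are independent.

- An item of level $j\le r$ is *open* with probability $1/B$. It then ends in a uniform choice among $B$ items of level $j+1$. Otherwise it contains one sequence.
- An item of level $r+1$ carries a fair bit. It contains two equally likely sequences if the bit is $1$, and one sequence otherwise.

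Let $S$ be the number of sequences of positive probability. Each has probability at least $1/(2nB^r)$, so by (5),
$$
S\ge N+\gamma n\quad\Longrightarrow\quad\text{tail mass}\ge\frac{\gamma}{2B^r}>\delta.\tag{6}
$$

Let $Z_j$ be the number of items of level $j$. The number that descend from one item of level 1 has mean $1$ and second moment $1+(j-1)(B-1)\le(r+1)B$. That item contributes to $S$ at most twice the number of items in its subtree. Thus $\mathbb ES=\rho n$, and for large $C_0$,
$$
N+3\gamma n\le\mathbb ES\le N+4\gamma n,\qquad \operatorname{Var}S,\ \operatorname{Var}Z_{r+1}\le4(r+1)^3Bn\le\frac{(\gamma n)^2}{50}.\tag{7}
$$

We first analyze a game in which workers learn types only by *testing* items. An item beyond level 1 may be tested only if its parent was tested in an earlier phase, or by the same worker in the current phase. A worker *overruns* if it attempts more than $q$ tests in one phase.

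**Proposition 4.** *Under (5), for every duplicate-free sampler in this game there is an admissible model on which some worker overruns with probability at least $1/2$.*

### D.2 Proof of Proposition 4

Draw the model at random. Stop a worker when it overruns, or when its answers fit no admissible model. After a phase with an overrun, stop the whole run.

**The first $r$ phases see little of the last level.** Let $Y_j$ be the number of items of level $j+1$ tested in phases $1,\dots,j$, so $Y_0=0$. Split these items according to whether their parent was tested before phase $j$.

Each newly tested item of level $j\le r$ is open with probability $1/B$, whatever has been revealed before. So the expected number of open items of level $j$ tested before phase $j$ is $\mathbb EY_{j-1}/B$. Each has $B$ children.

Every other item counted by $Y_j$ is tested by a worker that found a previously untested open item of level $j$ during phase $j$. A given worker does so with probability at most $q/B$, and then contributes at most $q$ items. Therefore
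$$
\mathbb EY_j\le\mathbb EY_{j-1}+\frac{Nq^2}{B},\qquad\text{so}\qquad\mathbb EY_r\le\frac n{100}.
$$

Let $\mathcal H$ consist of the seed, all types at levels $1,\dots,r$, and the bits tested in the first $r$ phases. Given $\mathcal H$, the remaining bits are independent and fair. Call $\mathcal H$ *typical* if at least $n/2$ bits remain and
$$
N+2\gamma n\le\mathbb E[S\mid\mathcal H]\le N+5\gamma n .
$$
Markov's inequality gives $P(Y_r>n/4)\le1/25$. By (7) and Chebyshev's inequality, $P(Z_{r+1}<3n/4)\le1/50$, and the displayed condition fails with probability at most $1/50$. So $\mathcal H$ is typical with probability at least $0.92$.

**The last phase.** Fix a typical $\mathcal H$ with no overrun so far. Choose $m=\lceil3(r+2)^2/\gamma^2\rceil$ workers independently and uniformly. Run their last phases one after another, revealing to the analysis the bits they test. By (5), this reveals at most $mq\le\gamma n$ bits.

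Before each run, the set $U$ of unrevealed bits and the conditional mean $\bar S$ of $S$ therefore satisfy
$$
|U|\ge n/3,\qquad N+\gamma n\le\bar S\le N+6\gamma n.\tag{8}
$$

*Claim. For every assignment of the bits in $U$, at least $N-S$ of the $N$ workers overrun in the last phase.*

Take one or two workers that do not overrun. Keep the bits they test and the bits of the items containing their outputs, at most $2q+2$ bits in all. Set every other bit in $U$ to $1$. The modified model has at least
$$
\bar S+|U|/2-(2q+2)\ge N+\gamma n
$$
sequences, so it is admissible by (6).

The first $r$ phases and these workers' last phases are unchanged. Their outputs are thus distinct and have positive probability in the modified model. They have positive probability in the original model too, because their items were kept. So at most $S$ workers do not overrun, which proves the claim.

Let $P$ be the current conditional law of the bits in $U$ and the next chosen worker. Let $P'$ be the same law, except that each bit in $U$ equals $1$ with probability $\frac12-24\gamma$. By (8),
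$$
\mathbb E'S\le N+6\gamma n-8\gamma n=N-2\gamma n.
$$
Let $E$ be the event that the next chosen worker overruns. The claim gives
$$
P'(E)\ge\frac{2\gamma n}N\ge\frac{2\gamma}{r+2}.
$$

The event $E$ is determined by the choice of worker and at most $q$ adaptively read bits. Let $\Lambda$ be the likelihood ratio of $P'$ to $P$ on this transcript. Each bit contributes a factor whose conditional second moment is $1+(48\gamma)^2=1+1/q$, so $\mathbb E\Lambda^2\le e$. By Cauchy–Schwarz,
$$
P(E)\ge\frac{P'(E)^2}{e}\ge\frac{\gamma^2}{(r+2)^2}.
$$
This holds before each of the $m$ runs. The probability that none of them overruns is thus at most $e^{-3}<0.05$.

Finally, (6) and (7) show that the random model is admissible with probability at least $0.98$. So with probability at least $0.85$, it is admissible and some worker overruns. Averaging over models proves the proposition. ∎

### D.3 Proof of Theorem 4

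It remains to charge tests to calls.

**Part (a).** Take $C\ge\max(10^4,C_0)$ and $q=\lfloor\Delta_r/(C(r+1)^2)\rfloor\ge1$. Since $\Delta_r^{2r+1/2}=1/\delta$ and $N\ge\Delta_r^3$, condition (5) holds.

Let $\ell=\lfloor L/(2(r+1)^2)\rfloor$, and give every corridor $(r+1)\ell$ prefixes, numbered from $1$. The construction uses at most $(r+1)\lceil\log_2N\rceil+(r+1)^2\ell\le L$ tokens.

Consider an item not tested before phase $t$. Declare that a worker tests it in phase $t$ when it first calls a prefix of the corridor numbered at least $t\ell$, and reveal the type at that moment. The answer to every call is determined by the types revealed to the caller. No item can be entered before its parent is tested. So the sampler defines a strategy for the game.

If an item is untested before phase $t$, no prefix of its corridor numbered above $(t-1)\ell$ has been called. Each test therefore costs the testing worker at least $\ell$ calls on that corridor in that phase. By Proposition 4, the latency on some admissible model is at least
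$$
\frac{q\ell}{2L}\ge\frac{\Delta_r}{16C(r+1)^4}.
$$

**Part (b).** Take $q=\lfloor(N/C_0)^{1/3}/L^2\rfloor\ge1$, and take $\delta$ small enough for (5). Give each corridor a single prefix, and let a test be the call at that prefix. The construction uses at most $(r+1)\lceil\log_2N\rceil+1\le L$ tokens. Proposition 4 gives latency at least $q/(2L)=\Omega(N^{1/3}/L^3)$. ∎

**Remark (Models with full support).** The hard models give some sequences probability zero, as top-$k$ and nucleus truncation do. For exact samplers, Theorems 3 and 4(a) also bound the worst case over models with full support.

To see this, mix every next-token distribution with the uniform distribution, with weight $\xi$. Both proofs need correctness only on models with tail mass strictly above $\delta$, and these stay admissible for small $\xi$. On a finite family, a sampler is a mixture of finitely many deterministic protocols. Exact samplers for the perturbed families therefore have a subsequential limit as $\xi\to0$. This limit is exact on the original models and obeys the same cost bounds, so the lower bounds apply to it.
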